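# Debiased Prediction Inference with Non-sparse Loadings beyond Square-root Sparsity in Misspecified Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference about a prediction $\xi^\top\bar\beta$ from a possibly misspecified high-dimensional regression, where the loading $\xi$ may be dense. Suppose that the target $\bar\beta$ is $s_0$-sparse and the columns of the precision matrix are $s_1$-sparse. For linear models, Liang and Tan (2025) justified Wald intervals when $\max\{s_0,s_1\sqrt{s_0}\}\log p=o(\sqrt n)$. We obtain the same expansion and variance with the maximum replaced by $\min\{s_0,\ s_1\sqrt{s_0},\ s_1\|\xi\|_1/\|\xi\|_2\}$, provided the coefficient vector and the precision matrix can be estimated consistently. The estimator does not use the sparsity levels, and $s_0$ may be nearly of order $n$. We also prove lower bounds. When $s_1$ and $p$ are at least suitable powers of $n$, they determine the minimax rate for every loading up to logarithmic factors. For generalized linear models, we replace the condition $s_0s_1\log p=o(\sqrt n)$ by separate conditions on $s_0$ and $s_1$, and show that the condition on $s_0$ is needed even for a diagonal Hessian.

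## 1 Introduction

A fitted sparse regression is often used to predict at a new covariate vector, called the loading. Such a vector usually has many nonzero entries, and the fitted model is seldom correct. We ask how much sparsity is needed for root-$n$ inference when both difficulties are present.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X_0,Y_0)\in\mathbb R^p\times\mathbb R$. Let $\phi(y,t)$ be a loss that is convex in $t$, with derivatives $\phi_1,\phi_2,\phi_3$ in $t$. Define
$$
\bar\beta=\arg\min_\beta\mathbb E\,\phi(Y_0,X_0^\top\beta),\qquad H=\mathbb E[\phi_2(Y_0,X_0^\top\bar\beta)X_0X_0^\top],\qquad M^*=H^{-1}.
$$
This is the generalized linear model (GLM) setting. The linear model (LM) setting is the case $\phi(y,t)=(y-t)^2/2$, where $H$ equals $\Sigma=\mathbb E[X_0X_0^\top]$ and $M^*$ equals $\Omega^*=\Sigma^{-1}$. No model for $\mathbb E(Y_0\mid X_0)$ is assumed. The integers $s_0,s_1\ge1$ bound $\|\bar\beta\|_0$ and $\max_j\|M^*_{\cdot j}\|_0$. We write
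$$
\bar p=p\vee n,\qquad \lambda_n=\sqrt{\frac{\log\bar p}{n}},\qquad \tau_n=\frac{\log\bar p}{\sqrt n}.
$$

For a loading $\xi\ne0$, put $W_i^*=-\xi^\top M^*X_i\,\phi_1(Y_i,X_i^\top\bar\beta)$ and $V=\mathbb E(W_i^{*2})$. Given estimators $\hat\psi$ of $\xi^\top\bar\beta$ and $\hat V$ of $V$, define $\Delta_1$ and $\Delta_2$ by
$$
\frac{\sqrt n(\hat\psi-\xi^\top\bar\beta)}{\sqrt V}=\frac1{\sqrt{nV}}\sum_{i=1}^nW_i^*+\Delta_1,\qquad \frac{\hat V}V=1+\Delta_2. \tag{1}
$$
If both remainders are $o_p(1)$, the Wald interval $\hat\psi\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has limiting coverage $1-\alpha$. For a sub-gaussian vector $X_0$ and a general loading, Liang and Tan (2025) achieved this under
$$
\max\{s_0,\ s_1\sqrt{s_0}\}\,\tau_n\to0\quad\text{(LM)},\qquad \max\{s_0\sqrt{\log n},\ s_0s_1\}\,\tau_n\to0\quad\text{(GLM)}. \tag{2}
$$

Our LM result is expressed through the norm
$$
\kappa(\xi)=\min_{a+b=\xi}\big\{s_1\|a\|_1+\bar s\,\|b\|_2\big\},\qquad \bar s=\min\{s_0,\ s_1\sqrt{s_0}\}.
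$$
The following two propositions are consequences of Theorems 1 and 4.

**Proposition 1.** *In the LM setting, suppose that Assumption 1 holds and $(\sqrt{s_0}+s_1)\lambda_n\to0$. If $\kappa(\xi)\tau_n/\|\xi\|_2\to0$, then the estimators of Section 2.2 satisfy $\Delta_1,\Delta_2=o_p(1)$. In particular, this holds when*
$$
\min\Big\{s_0,\ \ s_1\sqrt{s_0},\ \ s_1\frac{\|\xi\|_1}{\|\xi\|_2}\Big\}\,\tau_n\to0. \tag{3}
$$

**Proposition 2.** *In the GLM setting, suppose that Assumption 2 and Condition 1 hold. If $s_0\tau_n+s_1\lambda_n\to0$, then the estimators of Section 3.1 satisfy $\Delta_1,\Delta_2=o_p(1)$.*

The requirement $(\sqrt{s_0}+s_1)\lambda_n\to0$ gives consistency for $\bar\beta$ in Euclidean norm and for $\Omega^*$ in operator norm. It is implied by (2). Given consistency, either one of the two LM requirements in (2) therefore suffices by itself. For example, if $s_1$ is bounded, the permitted range for a dense loading grows from $s_0=o(\sqrt n/\log\bar p)$ to $s_0=o(n/\log^2\bar p)$.

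Theorems 2 and 3 show that the new range is essentially the largest possible. To illustrate, let $s_0=n^x$ and $s_1=n^y$ with $0<x<1$ and $y>0$. Let $\xi$ have $n^z$ nonzero entries of equal size, and let $p$ be a sufficiently large power of $n$. Then accuracy $\|\xi\|_2/\sqrt n$ is attainable if
$$
\min\{2x,\ \ x+2y,\ \ z+2y,\ \ 1+2x-z\}<1,
$$
and no estimator attains it if this minimum exceeds 1. The first three entries correspond to (3). The fourth covers loadings so diffuse that the plug-in estimator is already accurate enough. By comparison, (2) requires $\max\{2x,\ x+2y\}<1$.

### 1.1 Related works and comparison

The closest work is Liang and Tan (2025). We adopt their formulation and their use of an operator-norm bound for a symmetric estimator of $\Omega^*$. They also give conditions involving only the columns indexed by the support of $\xi$, and results under entrywise sub-gaussianity. We do not treat those variants. Each of them requires $s_0\tau_n\to0$.

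Debiasing for single coefficients goes back to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Bühlmann and van de Geer (2015) allowed misspecification. For correctly specified models, Cai, Cai and Guo (2021) and Guo et al. (2021) handled general loadings without a sparse precision matrix, with $s_0$ below $\sqrt n$.

Larger $s_0$ has been reached when the debiasing vector $u^*=\Omega^*\xi$ is known or is itself sparse. For one coefficient in a Gaussian linear model, Javanmard and Montanari (2018) obtained the condition $\min\{s_0,s_1\}\tau_n\to0$ and also discussed sample splitting. Bellec and Zhang (2022) treated general directions, with conditions on $\|u^*\|_0$ or $\|u^*\|_1$. Bradic et al. (2019) gave one-sided conditions under approximate sparsity. In Proposition 1, $u^*$ is unknown and may have $p$ comparable entries, while $s_0\gg\sqrt n$ and the model is misspecified.

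Cai and Guo (2017) proved lower bounds for linear functionals under an unknown design covariance. Xie and Huang (2026) studied tests for arbitrary loadings in Gaussian linear models, without column sparsity of $\Omega^*$. Their upper bound debiases the large entries of $\xi$ and uses a plug-in for the small ones, a device we reuse in Theorem 3(i). Their information-theoretic lower bound matches it up to logarithms for $s_0\lesssim\sqrt n/\log p$, but not for all loadings beyond that range. Theorem 3 concerns estimation and describes the dependence on $s_1$. When $s_1\ge s_0$, its rate agrees with their upper bound up to logarithms.

Several other ideas are borrowed.

- Correcting a residual on successive independent batches is the golfing scheme of Gross (2011) and Candès and Plan (2011). We add soft thresholding, with an aim similar to multiaccuracy (Hébert-Johnson et al., 2018).
- Symmetrization in the matrix $\ell_1$ norm follows Yuan (2010), and cross-fitting follows Chernozhukov et al. (2018).
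- Random sparse perturbations of a precision matrix appear in the lower bounds of Cai, Liu and Zhou (2016).
- Moment-matching priors come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

### 1.2 Organization and notation

Section 2 treats linear models and Section 3 treats generalized linear models. Section 4 proves the upper bounds and Section 5 proves the lower bounds. Standard facts, labelled (F1)–(F5), are stated in the Appendix.

For a matrix, $\|\cdot\|_1$ is the largest absolute column sum, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. A symmetric matrix satisfies $\|\cdot\|_2\le\|\cdot\|_1$. The $k$th largest absolute entry of $\xi$ is $|\xi|_{(k)}$. Entrywise soft thresholding at level $t$ is $\mathcal S_t$, and $\xi^{[t]}=\xi-\mathcal S_t(\xi)$ is $\xi$ clipped to $[-t,t]$. The sub-exponential and sub-gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. Positive constants $c,C$ may change between lines and depend only on the fixed constants in the relevant statement. Throughout, $p\ge2$.

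## 2 Debiased prediction and minimax rates in misspecified LM settings

Write $\varepsilon_i=Y_i-X_i^\top\bar\beta$, so that $\mathbb E(X_0\varepsilon_0)=0$. Fix a constant $K\ge8$.

**Assumption 1.**
(i) $\|v^\top X_0\|_{\psi_2}\le K\|v\|_2$ for all $v$, and $K^{-1}I\preceq\Sigma\preceq KI$.
(ii) $\|\varepsilon_0\|_{\psi_2}\le K$, and $\mathbb E[\varepsilon_0^2X_0X_0^\top]\succeq K^{-1}I$.

Let $\mathcal P(s_0,s_1)$ be the class of laws that satisfy Assumption 1 and the two sparsity bounds. No bound on $\|\Omega^*\|_1$ is imposed.

### 2.1 High-level ideas

Let $\hat\beta$ and $\hat u$ be independent of $(X_0,Y_0)$, and put $\delta=\hat\beta-\bar\beta$. Conditionally on them,
$$
\xi^\top\hat\beta+\mathbb E[\hat u^\top X_0(Y_0-X_0^\top\hat\beta)]-\xi^\top\bar\beta=-(\hat u-u^*)^\top\Sigma\,\delta. \tag{4}
$$
This identity uses only $\mathbb E(X_0\varepsilon_0)=0$, so it holds under misspecification. The absolute value of its right side is bounded by each of
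$$
\|\Sigma(\hat u-u^*)\|_\infty\|\delta\|_1,\qquad K\|\hat u-u^*\|_2\|\delta\|_2,\qquad \|\hat u-u^*\|_1\|\Sigma\delta\|_\infty. \tag{5}
$$
These three products give the three entries of (3). We need one pair $(\hat\beta,\hat u)$ for which all six factors are controlled.

The sup-norm factors are the difficult ones. They involve $\Sigma$, whereas the optimality conditions of a Lasso involve the sample matrix. We control them by thresholded corrections computed on fresh batches. The corrections shrink geometrically, so the batches can shrink as well, and only a constant factor is lost.

Different parts of a loading may call for different products in (5). We therefore cut $\xi$ into layers and estimate a debiasing vector for each layer. The layers depend only on $\xi$.

### 2.2 Debiased prediction with cross-fitting in LM settings

The following routine estimates $\theta^*=\Sigma^{-1}\mathbb E(G_0)$ from i.i.d. pairs $(X_i,G_i)$ with $G_i\in\mathbb R^p$. It uses a tuning constant $A\ge1$.

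> **Algorithm 1 (corrected Lasso).**
>
> *Input:* data $(X_i,G_i)_{i\in I}$, a center $\theta_0$, and a scale $\nu>0$.
>
> 1. Set $\rho=1-K^{-2}$, $T=\lceil K^2\log(1/\lambda_n)\rceil$, $\mu=A\lambda_n\nu$ and $\mu_t=\mu\rho^{t/2}$.
> 2. Take disjoint batches $I_0,\dots,I_T\subset I$ with $|I_t|=\lfloor|I|/\{2(t+1)^2\}\rfloor$. Let $\hat\Sigma_t$ and $\hat g_t$ be the averages of $X_iX_i^\top$ and $G_i$ over $I_t$.
> 3. Let $\theta_1$ minimize $\frac12\theta^\top\hat\Sigma_0\theta-\hat g_0^\top\theta+2\mu\|\theta-\theta_0\|_1$. If there is no minimizer, set $\theta_1=\theta_0$.
> 4. Set $w_1=\mathcal S_{2\mu_1}(\hat g_1-\hat\Sigma_1\theta_1)$, and $w_t=\mathcal S_{2\mu_t}(w_{t-1}-K^{-1}\hat\Sigma_tw_{t-1})$ for $t=2,\dots,T$.
>
> *Output:* $\hat\theta=\theta_1+K^{-1}\sum_{t=1}^Tw_t$.

To define the layers, let $L=\lceil\log_2\sqrt p\rceil$. Choose $\|\xi\|_\infty=t_0>\dots>t_L>t_{L+1}=0$ so that $\|\xi^{[t_l]}\|_2=2^{-l}\|\xi\|_2$ for $l\le L$. Put $\zeta_l=\xi^{[t_l]}-\xi^{[t_{l+1}]}$. Then $\xi=\sum_{l=0}^L\zeta_l$ and $\|\zeta_l\|_2\le2^{-l}\|\xi\|_2$.

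> **Algorithm 2 (nuisance estimators from one fold).**
>
> *Input:* a fold $J$, divided as evenly as possible into $J_1,J_2,J_3$.
>
> 1. Obtain $\hat\beta$ from Algorithm 1 on $J_1$, with $G_i=X_iY_i$, $\theta_0=0$ and $\nu=1$.
> 2. For each $j$, obtain column $j$ of $\tilde\Omega$ from Algorithm 1 on $J_2$, with $G_i=e_j$, $\theta_0=0$ and $\nu=1$.
> 3. Let $\hat\Omega$ minimize $\|\Omega-\tilde\Omega\|_1$ over symmetric $\Omega$ with $\|\Omega\|_2\le K$.
> 4. For each $l$, obtain $\hat u_l$ from Algorithm 1 on $J_3$, with $G_i=\zeta_l$, $\theta_0=\hat\Omega\zeta_l$ and $\nu=\|\zeta_l\|_2$.
>
> *Output:* $\hat\beta$ and $\hat u=\sum_{l=0}^L\hat u_l$.

Split the sample into two folds of nearly equal size. Let $(\hat\beta_{(i)},\hat u_{(i)})$ be the output from the fold that does not contain $i$. Our estimators are
$$
\hat\psi=\frac1n\sum_{i=1}^n\big(\xi^\top\hat\beta_{(i)}+W_i\big),\qquad \hat V=\frac1n\sum_{i=1}^nW_i^2,\qquad W_i=\hat u_{(i)}^\top X_i\,(Y_i-X_i^\top\hat\beta_{(i)}). \tag{6}
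$$
All the optimization problems are convex. The procedure uses $K$, but neither $s_0$ nor $s_1$. Its constants are chosen for the proofs, and we make no claim about finite-sample performance.

### 2.3 Theoretical properties of debiased prediction in LM settings

The first lemma describes Algorithm 1. It assumes no sparsity.

**Lemma 1.** *Suppose that Assumption 1(i) holds, $|I|\ge n/7$, and $\theta_0,\nu$ are fixed. Put*
$$
\vartheta=\theta^*-\theta_0,\qquad S=\{j:|\vartheta_j|>\mu\},\qquad \mathcal E=\sum_j\min(\vartheta_j^2,\mu^2).
$$
*Suppose that $\mathcal E\le4K^2\nu^2$ and that each entry of $G_0-X_0X_0^\top\theta^*$ has $\psi_1$-norm at most $2K^3\nu$. There are constants $A_0,c,C$, depending only on $K$, such that if $A\ge A_0$ and $\lambda_n\le c$, then with probability at least $1-\bar p^{-3}$,*
$$
\|\Sigma(\hat\theta-\theta^*)\|_\infty\le C\mu,\qquad \|\hat\theta-\theta^*\|_2^2\le C\mathcal E,\qquad \|\hat\theta-\theta_0-\vartheta_S\|_1\le C\mathcal E/\mu. \tag{7}
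$$
*Here $\vartheta_S$ agrees with $\vartheta$ on $S$ and is zero elsewhere. On the same event, $\|\hat\theta-\theta^*\|_1\le C\sum_j\min(|\vartheta_j|,\mu)$.*

From now on, $A\ge A_0$ is fixed.

**Theorem 1.** *Suppose that $s_0\lambda_n^2\le c$ for a sufficiently small constant $c$. The following statements hold uniformly over $\mathcal P(s_0,s_1)$ and $\xi\ne0$, for every $s_1\le p$.*

*(i) For $\alpha\in(0,1)$, with probability at least $1-\alpha-\bar p^{-1}$,*
$$
|\hat\psi-\xi^\top\bar\beta|\le C\Big\{\frac{\|\xi\|_2}{\sqrt{\alpha n}}+\kappa(\xi)\lambda_n^2\Big\}.
$$

*(ii) The remainders in (1) satisfy*
$$
\Delta_1=O_p\Big(\frac{\kappa(\xi)}{\|\xi\|_2}\,\tau_n+(\sqrt{s_0}+s_1)\lambda_n\Big),\qquad \Delta_2=O_p\big((\sqrt{s_0}+s_1)\lambda_n\big).
$$

**Remark 1 (On sparsity conditions).** The definition of $\kappa$ gives
$$
\min\{s_0,s_1\}\,\|\xi\|_2\le\kappa(\xi)\le\min\{s_1\|\xi\|_1,\ \bar s\|\xi\|_2\}. \tag{8}
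$$
The upper bound yields (3). The lower bound shows that if $s_0\tau_n$ stays away from zero, then $\kappa(\xi)\tau_n=o(\|\xi\|_2)$ already implies $s_1\lambda_n\to0$. In that range, the only further requirement of Proposition 1 is $s_0\log\bar p=o(n)$.

### 2.4 Minimax rates in LM settings

Define the minimax error
$$
\mathcal R^*(\xi)=\inf\Big\{t:\ \text{some estimator }\tilde\psi\text{ satisfies }\sup_{P\in\mathcal P(s_0,s_1)}P\big(|\tilde\psi-\xi^\top\bar\beta|>t\big)\le\tfrac14\Big\}.
$$
This quantity also limits confidence intervals. Suppose that, throughout the class, an interval has coverage at least $0.9$ and has length at most $2t$ with probability at least $0.85$. Using its midpoint as an estimator shows that $t\ge\mathcal R^*(\xi)$.

In the next two theorems, $\gamma\in(0,1)$ is fixed, $s_0\lambda_n^2\le c$, and $n$ is sufficiently large. The lower bounds use only correctly specified Gaussian models.

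**Theorem 2 (least favorable loading).** *If $p\ge n$, $2\log p\le s_0\le p^{(1-\gamma)/2}$ and $s_1\ge2$, then*
$$
c\Big\{\frac1{\sqrt n}+\frac{s_1}n\sqrt{s_0\log p\,\log\Big(1+\frac{s_0\log p}{s_1^2}\Big)}\Big\}\ \le\ \sup_{\|\xi\|_2=1}\mathcal R^*(\xi)\ \le\ C\Big\{\frac1{\sqrt n}+\frac{\bar s\log p}n\Big\}.
$$
*The two bounds have the same order if $s_1^2\le s_0p^{-\gamma}$ or $s_1^2\ge s_0\log p$. Their ratio is always $O(\sqrt{\log p})$.*

To describe an individual loading, put
$$
\kappa_k=\min\{s_1k,\ \bar s\sqrt k\},\qquad R_k=\min\big\{\sqrt{k/n}+\kappa_k\lambda_n^2,\ \ s_0\lambda_n\big\},\qquad R(\xi)=\max_{1\le k\le p}|\xi|_{(k)}R_k.
$$

**Theorem 3 (every loading).**

*(i) For every $\xi$, $\mathcal R^*(\xi)\le C\,R(\xi)\log p$.*

*(ii) If $s_0\ge2$, $s_1\ge n^\gamma$ and $ns_0^2\le p^{1-\gamma}$, then for every $\xi$, $\mathcal R^*(\xi)\ge c\,R(\xi)/\log^4p$.*

**Remark 2 (On the scope of the lower bounds).** Under the conditions of Theorem 3(ii), misspecification costs at most logarithmic factors for any loading. We do not determine the exact logarithmic factors for each loading. When $s_1$ grows more slowly than every power of $n$, our optimality claim is limited to Theorem 2.

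## 3 Debiased prediction and its limits in misspecified GLM settings

### 3.1 Debiased prediction with cross-fitting in GLM settings

**Assumption 2.**
(i) $\|v^\top X_0\|_{\psi_2}\le K\|v\|_2$ for all $v$, and $K^{-1}I\preceq H\preceq KI$.
(ii) $\|\phi_1(Y_0,X_0^\top\bar\beta)\|_{\psi_2}\le K$, and $\mathbb E[\phi_1^2(Y_0,X_0^\top\bar\beta)X_0X_0^\top]\succeq K^{-1}I$.
(iii) $0\le\phi_2\le K$ and $|\phi_3|\le K$ everywhere.

Replace Step 1 of Algorithm 2 by any estimator computed from $J_1$ that has the usual Lasso rates.

**Condition 1.** With probability tending to one, $\|\hat\beta-\bar\beta\|_1\le Cs_0\lambda_n$ and $\|\hat\beta-\bar\beta\|_2\le C\sqrt{s_0}\,\lambda_n$.

Run Steps 2–4 with $\tilde X_i=\phi_2(Y_i,X_i^\top\hat\beta)^{1/2}X_i$ in place of $X_i$. Use $K^2$ in place of $K$, also in the choice of $A_0$. Define $\hat\psi$ and $\hat V$ by (6), now with $W_i=-\hat u_{(i)}^\top X_i\,\phi_1(Y_i,X_i^\top\hat\beta_{(i)})$.

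### 3.2 Theoretical properties of debiased prediction in GLM settings

**Theorem 4.** *Suppose that Assumption 2 and Condition 1 hold and $(s_0+s_1)\lambda_n\to0$. Then, for every sequence of nonzero loadings,*
$$
\Delta_1=O_p(s_0\tau_n+s_1\lambda_n),\qquad \Delta_2=O_p\big((s_0+s_1)\lambda_n\big).
$$

In contrast to the LM setting, sparsity of $M^*$ cannot compensate for a large $s_0$.

**Theorem 5.** *Fix $\gamma\in(0,1)$. Suppose that $p\ge n$, $2\le s_0\le p^{(1-\gamma)/2}$, $s_0\lambda_n^2\le1$ and $n$ is large. Consider the correctly specified logistic models that satisfy Assumption 2 and $\|\bar\beta\|_0\le s_0$, have an intercept as first covariate, and have $H$ proportional to the identity. The minimax error for $\xi^\top\bar\beta$ over this class is at least $c|\xi_1|s_0\lambda_n^2$.*

## 4 Proofs of upper bounds

### 4.1 Proof of Lemma 1

Constants in this proof do not depend on $A$. For small $\lambda_n$, every batch satisfies $|I_t|\ge n/\{28(t+1)^2\}\ge\log\bar p$.

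**(a) The Lasso step.** Write
$$
\|x\|_n^2=x^\top\hat\Sigma_0x,\qquad z_0=\hat g_0-\hat\Sigma_0\theta^*,\qquad f=\vartheta_{S^c},\qquad v=\theta_1-\theta_0-\vartheta_S.
$$
Note that $\|f\|_2^2+|S|\mu^2=\mathcal E$. By (F1), for large $A_0$ we may assume that $\|z_0\|_\infty\le\mu$ and $\|f\|_n^2\le C\mathcal E$. We also assume the inequality in (F2) for $\hat\Sigma_0$.

Up to a constant, the objective equals $\frac12\|\theta-\theta^*\|_n^2-z_0^\top\theta+2\mu\|\theta-\theta_0\|_1$. It is coercive, so a minimizer exists. Comparing $\theta_1$ with $\theta_0+\vartheta_S$ gives
$$
\tfrac12\|v-f\|_n^2\le\tfrac12\|f\|_n^2+\mu\|v\|_1+2\mu(\|v_S\|_1-\|v_{S^c}\|_1).
$$
Since $\|v-f\|_n^2\ge\frac12\|v\|_n^2-\|f\|_n^2$ and $\mu\|v_S\|_1\le\sqrt{\mathcal E}\,\|v\|_2$, it follows that
$$
\tfrac14\|v\|_n^2+\mu\|v\|_1\le C\mathcal E+4\sqrt{\mathcal E}\,\|v\|_2=:Q.
$$
The bound $\mathcal E\le4K^2\nu^2$ gives
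$$
\lambda_n^2\|v\|_1^2\le Q^2/(A\nu)^2\le CA^{-2}(\mathcal E+\|v\|_2^2).
$$
Hence (F2) yields $\|v\|_2^2\le CQ+CA^{-2}(\mathcal E+\|v\|_2^2)$. For large $A_0$, we conclude that
$$
\|v\|_2^2+\mu\|v\|_1\le C\mathcal E,\qquad \|\theta_1-\theta^*\|_2\le C\sqrt{\mathcal E}\le C\nu. \tag{9}
$$

**(b) The correction steps.** Put $r_1=\Sigma(\theta^*-\theta_1)$ and $r_{t+1}=(I-\Sigma/K)w_t$. Then $w_t=\mathcal S_{2\mu_t}(r_t+z_t)$, where
$$
z_1=\hat g_1-\hat\Sigma_1\theta_1-r_1,\qquad z_t=K^{-1}(\Sigma-\hat\Sigma_t)w_{t-1}\quad(t\ge2).
$$
If $\|z_t\|_\infty\le\mu_t$, then
$$
|w_{tj}|\le(|r_{tj}|-\mu_t)_+\ \text{ for all }j,\qquad \|w_t-r_t\|_\infty\le3\mu_t. \tag{10}
$$
Because $\|I-\Sigma/K\|_2\le\rho$, this implies $\|r_{t+1}\|_2\le\rho\|w_t\|_2\le\rho\|r_t\|_2$.

We verify $\|z_t\|_\infty\le\mu_t$ by induction. Condition on the earlier batches, and suppose that the bound has held so far. Each entry of $z_t$ is a centered average over $I_t$. Its summands have $\psi_1$-norm at most $C\rho^t\nu$, by (9) when $t=1$ and by the contraction when $t\ge2$. By (F1), outside an event of probability $\bar p^{-5}$,
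$$
\|z_t\|_\infty\le C(t+1)\rho^t\lambda_n\nu\le\mu_t,
$$
provided $A_0\ge C\sup_t(t+1)\rho^{t/2}$. The failure probabilities in (a) and (b) total at most $(T+2)\bar p^{-5}+2e^{-cn}\le\bar p^{-3}$.

Outside these events, (10) gives
$$
\|w_t\|_2\le C\rho^t\sqrt{\mathcal E},\qquad \|w_t\|_1\le\|r_t\|_2^2/\mu_t\le C\rho^{3t/2}\mathcal E/\mu.
$$
Summing over $t$ and using (9) proves the last two bounds in (7). For the first bound, use $\Sigma w_t/K=w_t-r_{t+1}$ to write
$$
\Sigma(\theta^*-\hat\theta)=\sum_{t=1}^T(r_t-w_t)+r_{T+1}.
$$
The sup norm of this vector is at most $3\sum_t\mu_t+C\rho^T\nu\le C\mu$, since $\rho^T\le\lambda_n$. The last assertion of the lemma follows because both $\mathcal E/\mu$ and $\|f\|_1$ are at most $\sum_j\min(|\vartheta_j|,\mu)$. ∎

### 4.2 Control of the layers

**Lemma 2.** $\sum_{l=0}^L\min\{s_1\|\zeta_l\|_1,\ \bar s\|\zeta_l\|_2\}\le4\kappa(\xi)$.

**Proof.** Let $\xi=a+b$ attain $\kappa(\xi)$. The sum is at most $2\bar s\|\xi\|_2$, so we may assume $\|b\|_2\le\|\xi\|_2$. Let $l^*$ be the largest $l\le L$ with $2^{-l}\|\xi\|_2\ge\|b\|_2$. Put $t=t_{l^*}$ and $z=\xi^{[t]}$. Then
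$$
\|z\|_2^2+t\|\xi-z\|_1=\xi^\top z\le t\|a\|_1+\|b\|_2\|z\|_2\le t\|a\|_1+\|z\|_2^2.
$$
The layers have the same sign in each coordinate, so $\sum_{l<l^*}\|\zeta_l\|_1=\|\xi-z\|_1\le\|a\|_1$.

If $l^*<L$, then $\sum_{l\ge l^*}\|\zeta_l\|_2\le2^{1-l^*}\|\xi\|_2\le4\|b\|_2$, which proves the claim. If $l^*=L$, then $\|\zeta_L\|_2\le\|\zeta_L\|_1\le\sqrt p\,2^{-L}\|\xi\|_2\le\|\xi\|_2$. The last term of the sum is then at most $\min\{s_0,s_1\}\|\xi\|_2$, which is at most $\kappa(\xi)$ by (8). ∎

### 4.3 Proof of Theorem 1

We first check the hypotheses of Lemma 1 for each call in Algorithm 2. The $\psi_1$ bound follows from Assumption 1 and (F1). The bound on $\mathcal E$ holds for the following reasons.

- In Step 1, $\mathcal E\le s_0A^2\lambda_n^2\le1$.
- In Step 2, $\|\Omega^*_{\cdot j}\|_2\le K$.
- In Step 4, we condition on $J_2$ and use $\|\hat\Omega-\Omega^*\|_2\le2K$.

Each fold makes at most $3\bar p$ calls. Thus the conclusions of Lemma 1 hold for all calls in a fold with probability at least $1-3\bar p^{-2}$. Condition on such a fold.

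Step 1 gives
$$
\|\delta\|_1\le Cs_0\lambda_n,\qquad \|\delta\|_2\le C\sqrt{s_0}\,\lambda_n,\qquad \|\Sigma\delta\|_\infty\le C\lambda_n. \tag{11}
$$
Step 2 gives $\|\tilde\Omega-\Omega^*\|_1\le Cs_1\lambda_n$. Since $\Omega^*$ is feasible in Step 3,
$$
\|\hat\Omega-\Omega^*\|_2\le\|\hat\Omega-\Omega^*\|_1\le2\|\tilde\Omega-\Omega^*\|_1\le Cs_1\lambda_n.
$$
In Step 4 we have $\vartheta=(\Omega^*-\hat\Omega)\zeta_l$. The errors $v_l=\hat u_l-\Omega^*\zeta_l$ therefore satisfy
$$
\|\Sigma v_l\|_\infty\le C\lambda_n\|\zeta_l\|_2,\qquad \|v_l\|_2\le C\min\{1,s_1\lambda_n\}\|\zeta_l\|_2,\qquad \|v_l\|_1\le Cs_1\lambda_n\|\zeta_l\|_1.
$$
Apply the three bounds in (5) to each layer, and then apply Lemma 2. This gives
$$
|(\hat u-u^*)^\top\Sigma\delta|\le C\lambda_n^2\sum_l\min\big\{s_0\|\zeta_l\|_2,\ s_1\sqrt{s_0}\|\zeta_l\|_2,\ s_1\|\zeta_l\|_1\big\}\le C\kappa(\xi)\lambda_n^2. \tag{12}
$$
We also obtain $\|\hat u-u^*\|_2\le C\min\{1,s_1\lambda_n\}\|\xi\|_2$, and hence $\|\hat u\|_2\le C\|\xi\|_2$.

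For $i$ in the other fold, the variables
$$
W_i-W_i^*=(\hat u-u^*)^\top X_i\varepsilon_i-(\hat u^\top X_i)(X_i^\top\delta)
$$
are conditionally i.i.d. By Assumption 1, their conditional $L_2$ norm is at most $C\omega_n\|\xi\|_2$, where $\omega_n=\min\{1,(\sqrt{s_0}+s_1)\lambda_n\}$. By (4) and (12), the conditional mean of $\xi^\top\delta+W_i-W_i^*$ is at most $C\kappa(\xi)\lambda_n^2$ in absolute value.

Apply Chebyshev's inequality to each fold separately. With probability at least $1-\alpha/2-\bar p^{-1}$,
$$
\Big|\hat\psi-\xi^\top\bar\beta-\frac1n\sum_iW_i^*\Big|\le C\kappa(\xi)\lambda_n^2+\frac{C\omega_n\|\xi\|_2}{\sqrt{\alpha n}}.
$$
Assumption 1 gives $c\|\xi\|_2^2\le V\le C\|\xi\|_2^2$ and $\mathbb E(W_i^{*4})\le C\|\xi\|_2^4$. The bound on $\Delta_1$ follows. Part (i) follows after applying Chebyshev's inequality to $n^{-1}\sum_iW_i^*$.

Finally, $n^{-1}\sum_iW_i^{*2}=V\{1+O_p(n^{-1/2})\}$, and Markov's inequality gives
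$$
\Big|\hat V^{1/2}-\Big(\frac1n\sum_iW_i^{*2}\Big)^{1/2}\Big|\le\Big\{\frac1n\sum_i(W_i-W_i^*)^2\Big\}^{1/2}=O_p(\omega_n\|\xi\|_2).
$$
This bounds $\Delta_2$. The fourth-moment bound also verifies Lyapunov's condition for the leading term in (1). ∎

### 4.4 Proof of Theorem 3(i)

For $k=1,2,4,\dots$, form a block from the entries of $\xi$ whose ranks lie in $[k,2k)$. Its Euclidean norm is at most $|\xi|_{(k)}\sqrt k$, and its $\kappa$-norm is at most $|\xi|_{(k)}\kappa_k$. Let $\xi'$ be the sum of the blocks with $R_k<s_0\lambda_n$, and put $\xi''=\xi-\xi'$. Then
$$
\|\xi'\|_2/\sqrt n+\kappa(\xi')\lambda_n^2\le CR(\xi)\log p,\qquad \|\xi''\|_\infty s_0\lambda_n\le R(\xi).
$$
Estimate $\xi'^\top\bar\beta$ by (6), and estimate $\xi''^\top\bar\beta$ by $\xi''^\top\hat\beta$. Theorem 1(i) with $\alpha=1/8$ and (11) give the result. ∎

### 4.5 Proof of Theorem 4

Condition on $J_1$ and on the event in Condition 1. Let $\tilde H=\mathbb E(\tilde X_0\tilde X_0^\top)$. The bound on $\phi_3$ gives $\|\tilde H-H\|_2\le C\|\delta\|_2$. For large $n$, the vector $\tilde X_0$ therefore satisfies Assumption 1(i) with constant $K^2$, and
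$$
\|\tilde H^{-1}-M^*\|_2\le C\sqrt{s_0}\,\lambda_n.
$$

For column $j$ in Step 2, we have $\vartheta=\tilde H^{-1}e_j$. Separating the support of $M^*_{\cdot j}$ from its complement gives $\mathcal E\le C(s_0+s_1)\lambda_n^2$, and hence $|S|\le C(s_0+s_1)$. The vector $\vartheta_S-M^*_{\cdot j}$ thus has at most $C(s_0+s_1)$ nonzero entries and Euclidean norm at most $C\sqrt{s_0+s_1}\,\lambda_n$. Together with the last bound in (7), this shows that $\|\tilde\Omega-M^*\|_1\le C(s_0+s_1)\lambda_n$.

The matrix $M^*$ is feasible in Step 3, so $\|\hat\Omega-\tilde H^{-1}\|_2\le C(s_0+s_1)\lambda_n$. Apply Lemma 1 in Step 4 and sum over the layers to obtain
$$
\|\hat u-M^*\xi\|_2\le C(s_0+s_1)\lambda_n\|\xi\|_2,\qquad \|\tilde H\hat u-\xi\|_\infty\le C\lambda_n\|\xi\|_2.
$$

Expand $\phi_1(Y_0,X_0^\top\bar\beta)$ around $X_0^\top\hat\beta$, and use $\mathbb E[X_0\phi_1(Y_0,X_0^\top\bar\beta)]=0$. Conditionally on the training fold,
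$$
|\xi^\top\delta+\mathbb EW_i|\le|(\xi-\tilde H\hat u)^\top\delta|+C\|\hat u\|_2\|\delta\|_2^2\le Cs_0\lambda_n^2\|\xi\|_2.
$$
Since $\phi_2\le K$, the conditional $L_2$ norm of $W_i-W_i^*$ is at most $C(s_0+s_1)\lambda_n\|\xi\|_2$. The last two paragraphs of Section 4.3 now apply with these bounds. ∎

## 5 Proofs of lower bounds

The class $\mathcal P(s_0,s_1)$ is invariant under permutations and sign changes of the covariates. For a given $k$, we may therefore assume that $\xi_i=|\xi|_{(i)}$ on $\mathcal A=\{1,\dots,k\}$ and that $\xi_i\le0$ elsewhere. Below, $c_1$ is a small constant, and constants denoted by $C$ do not depend on $c_1$.

### 5.1 A bound for identity covariance

**Lemma 3.** *If $s_0\le n$, then $\mathcal R^*(\xi)\ge c\,|\xi|_{(k)}\min\{\sqrt k,s_0\}/\sqrt n$ for every $k$.*

**Proof.** Let $\Sigma=I$. Let $S$ be a uniformly random subset of $\mathcal A$ of size $\lfloor\min\{\sqrt k,s_0\}\rfloor$. Take $\bar\beta=\pm c_1n^{-1/2}1_S$, with independent Gaussian noise of variance $1-\|\bar\beta\|_2^2$. Compare either mixture with the standard Gaussian law of the data. By (F3) and (F5), with primes denoting an independent copy,
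$$
1+\chi^2=\mathbb E(1-\bar\beta^\top\bar\beta')^{-n}\le\mathbb E\,e^{2c_1^2|S\cap S'|}\le\exp(e^{2c_1^2}-1).
$$
For small $c_1$, the two mixtures are within total variation distance $0.2$. Now apply (F4). ∎

### 5.2 Two priors built from a sparse graph

We connect the coordinates in $\mathcal A$ weakly to a few hidden groups of covariates. Each group is a tree, which spreads the effect of one regression coefficient over many leaves while keeping the precision matrix sparse. The two priors have the same random design and differ only in the sign of $\bar\beta$.

Fix integers $k,r,d,\ell\ge1$ and $h\ge0$, and reals $d_0\ge1$ and $\epsilon,\eta>0$. Put $m=\ell^h$, and suppose that
$$
md\le k,\qquad rmd\le kd_0,\qquad \epsilon^2d(d_0+md)+r\eta^2\le10^{-3}. \tag{13}
$$

**The tree.** Take the rooted tree of depth $h$ in which every internal vertex has $\ell$ children. It has root $o$, $m$ leaves, and $q\le(h+1)m$ vertices. When $h=0$, the root is the only leaf. Its adjacency matrix $\mathsf T$ satisfies $\|\mathsf T\|_2\le2\sqrt\ell$. Define
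$$
\Theta=I-\mathsf T/(4\sqrt\ell),\qquad \Gamma=\Theta^{-1}.
$$
Then $\frac12I\preceq\Theta\preceq\frac32I$, and the Neumann series shows that $\Gamma$ has nonnegative entries.

By symmetry, $\Gamma_{oj}$ has the same value $\gamma_0$ at all leaves $j$. The $h$th term of the series and the bound $\|\Gamma e_o\|_2\le2$ give
$$
4^{-h}\le\gamma_0\sqrt m\le2.
$$
Also by symmetry, the leaf-by-leaf block of $\Gamma$ has constant row sums. Their common value is an eigenvalue of that block, so it is at most 2.

**The graph.** Let $B_1,\dots,B_r$ be $k\times q$ matrices that vanish outside the leaf columns. Draw the remaining entries as independent Bernoulli variables with mean $\pi=d/(100k)$. Then condition on the event $\mathcal G$ that

- every column sum of every $B_t$ is at most $d$;
- every row sum of every $B_t$ is at most 1;
- every row sum of $B=(B_1,\dots,B_r)$ is at most $d_0$.

**The regression.** Divide the coordinates outside $\mathcal A$ into $N=\lfloor(p-k)/q\rfloor$ groups of size $q$, and assume $N>r$. Any leftover coordinates are independent standard normals. Choose distinct groups $j_1,\dots,j_r$ uniformly at random, independently of $B$.

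Let $X$ be centered Gaussian with the following precision matrix. The diagonal block is $I_k$ on $\mathcal A$ and $\Theta$ on each group. The block in position $(\mathcal A,j_t)$ is $-\epsilon B_t$, with its transpose in position $(j_t,\mathcal A)$. All other off-diagonal blocks vanish. Write $X_{(t)}$ for the covariates in group $j_t$. The vectors
$$
Z_t=X_{(t)}-\epsilon\Gamma B_t^\top X_{\mathcal A}
$$
are i.i.d. $\mathcal N(0,\Gamma)$ and independent of $X_{\mathcal A}$. For $\sigma=\pm1$, set
$$
Y=-\sigma\eta\sum_{t=1}^rZ_{t,o}+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\ 1-r\eta^2\Gamma_{oo})\ \text{ independent of }X.
$$
Then $\bar\beta$ equals $-\sigma\eta$ at the $r$ chosen roots, equals $\sigma g$ on $\mathcal A$, and vanishes elsewhere. Here
$$
g_i=\eta\epsilon\gamma_0\sum_jB_{ij},\qquad 0\le g_i\le2\eta\epsilon d_0/\sqrt m. \tag{14}
$$
Since $\epsilon\|B\|_2\le\epsilon\sqrt{dd_0}\le1/4$, the precision matrix has spectrum in $[1/4,7/4]$. Thus Assumption 1 holds. Let $\mathsf P_\sigma$ be the law of $n$ observations, averaged over $B$ and the chosen groups.

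**Lemma 4.** *(i) With prior probability at least $1-e^{-rmd/1600}$,*
$$
\sigma\,\xi^\top\bar\beta\ge|\xi|_{(k)}\,4^{-h}\,\eta\epsilon\,r\sqrt m\,d/200.
$$
*(ii) For an absolute constant $C$,*
$$
\mathrm{TV}(\mathsf P_+,\mathsf P_-)\le\frac r{\sqrt{N-r}}\exp\Big\{Cn(\eta^2+\epsilon^2)+\frac{md^2}k\big(e^{4n\epsilon^2}-1\big)\Big\}.
$$

**Proof of (i).** Before conditioning, the number of ones in $B$ has mean $N_0=rmd/100$. By (13), each constraint in $\mathcal G$ has the form $S\le y$, where $y\ge1$ and $S$ is binomial with $\mathbb ES\le y/100$. For such a constraint, $P(S>y)\le1/100$, and also
$$
P(S>y)\le\frac{\mathbb E[S(S-1)]}y\le\frac{\mathbb ES}{100}.
$$
The means add up to $N_0$ within each of the three families of constraints. Harris's inequality (F5) therefore gives $P(\mathcal G)\ge e^{-0.06N_0}$.

By Chernoff's bound, the unconditional probability of fewer than $N_0/2$ ones is at most $e^{-N_0/8}$. Its conditional probability is thus at most $e^{-N_0/16}$. Our sign convention gives $\sigma\xi^\top\bar\beta\ge|\xi|_{(k)}\|g\|_1$, and (14) completes the proof.

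**Proof of (ii).** *Step 1: removing one group at a time.* Fix $\sigma$. Let $\mathsf P^t$ be the law obtained by replacing $X_{(t+1)},\dots,X_{(r)}$ in every observation by fresh independent $\mathcal N(0,\Gamma)$ vectors. Then $\mathsf P^r=\mathsf P_\sigma$. The law $\mathsf P^0$ does not depend on $\sigma$, because $Y$ is standard normal and independent of $X_{\mathcal A}$.

To compare $\mathsf P^t$ with $\mathsf P^{t-1}$, condition on $(B_u)_{u\ne t}$ and on $j_1,\dots,j_{t-1}$. By convexity of total variation, a bound uniform in these variables suffices. Put
$$
\Lambda=\Big(I-\epsilon^2\sum_{u\ne t}B_u\Gamma B_u^\top\Big)^{-1}.
$$
The subtracted matrix is symmetric and entrywise nonnegative, with row sums at most $2\epsilon^2dd_0\le1/2$. Hence $\Lambda$ is entrywise nonnegative and $\|\Lambda\|_2\le\|\Lambda\|_1\le2$.

Let $\tilde Y$ be $Y+\sigma\eta\sum_{u<t}Z_{u,o}$ divided by its standard deviation. Let $U$ collect $(X_{\mathcal A},\tilde Y,Z_1,\dots,Z_{t-1})$ over all $n$ observations. Let $V_1,\dots,V_{N'}$ collect the remaining $N'=N-t+1$ groups. Apart from the leftover coordinates, these variables are a fixed invertible transformation of the data.

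Introduce a reference law $\mathsf Q$ with independent components: $X_{\mathcal A}\sim\mathcal N(0,\Lambda)$, $\tilde Y\sim\mathcal N(0,1)$, and $\mathcal N(0,\Gamma)$ for each $Z_u$ and each remaining group. Let $f$ be the density, relative to $\mathsf Q$, of $U$ together with the $n$ values of $X_{(t)}$, averaged over $B_t$. The conditional densities of $\mathsf P^t$ and $\mathsf P^{t-1}$ are then
$$
\frac1{N'}\sum_{j=1}^{N'}f(U,V_j)\qquad\text{and}\qquad\mathbb E_{\mathsf Q}[f(U,V_1)\mid U].
$$
Under $\mathsf Q$, the summands are i.i.d. given $U$. By Cauchy–Schwarz, the total variation distance between the two conditional laws is at most
$$
\tfrac12\big(\mathbb E_{\mathsf Q}f^2/N'\big)^{1/2}. \tag{15}
$$

*Step 2: a Gaussian calculation.* The vectors $Z_u$, $u<t$, are independent of $(X_{\mathcal A},X_{(t)},\tilde Y)$ and cancel from the likelihood ratio. Given $B_t$, the pair $(\Lambda^{-1/2}X_{\mathcal A},\Gamma^{-1/2}X_{(t)})$ has precision matrix $I-\mathsf F$, where
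$$
\mathsf F=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix},\qquad F=\epsilon\Lambda^{1/2}B_t\Gamma^{1/2}.
$$
After appending $\tilde Y$, the covariance matrix is $I+E$, with
$$
E=\begin{pmatrix}\sum_{i\ge1}\mathsf F^i&z\\z^\top&0\end{pmatrix}.
$$
Here $z$ is a multiple of $(0,\Gamma^{1/2}e_o)$ that does not depend on $B_t$, and $\|z\|_2\le2\eta$. The columns of $B_t$ have disjoint supports of size at most $d$. Therefore
$$
\|F\|_2^2\le4\epsilon^2d,\qquad \|F\|_{\mathrm F}^2\le4\epsilon^2md,\qquad \|E\|_2\le1/2.
$$

Let primes refer to a conditionally independent copy $B_t'$. The trace of $\mathsf F^i\mathsf F'^j$ vanishes when $i+j$ is odd. The traces with $i+j\ge4$ have total absolute value at most $C\epsilon^4md^2$, which is at most $C\epsilon^2$ by (13). Similarly,
$$
\|EE'\|_{\mathrm F}^2\le C(\epsilon^2d+\eta^2)(\epsilon^2md+\eta^2)\le C(\epsilon^2+\eta^2).
$$
The remaining term is $\mathrm{tr}(\mathsf F\mathsf F')=2\epsilon^2\langle B_t,\Lambda B_t'\Gamma\rangle$, in the entrywise inner product. By (F3),
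$$
\mathbb E_{\mathsf Q}f^2\le e^{Cn(\eta^2+\epsilon^2)}\ \mathbb E\exp\big\{n\epsilon^2\langle B_t,\Lambda B_t'\Gamma\rangle\big\}. \tag{16}
$$

*Step 3: averaging over the graph.* Fix $B_t'$, and let $(v_e)$ be the entries of $\Lambda B_t'\Gamma$ in the leaf columns. The row-sum bounds for $\Lambda$ and for the leaf block of $\Gamma$ show that $0\le v_e\le4$ and $\sum_ev_e\le4md$.

The conditional law of $B_t$ is a product Bernoulli law conditioned on a decreasing event. The integrand in (16) is increasing in $B_t$. By Harris's inequality, removing the conditioning can only increase its expectation. That expectation is therefore at most
$$
\exp\Big\{\pi\sum_e\big(e^{n\epsilon^2v_e}-1\big)\Big\}\le\exp\big\{\pi md\,(e^{4n\epsilon^2}-1)\big\},
$$
where the last step uses convexity on $[0,4]$. Note that $\pi md\le md^2/k$. Insert this bound into (16) and (15), and sum over $t$ and the two signs. ∎

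### 5.3 Proof of Theorem 2

The upper bound follows from Theorem 1(i) and (8). The term $n^{-1/2}$ in the lower bound follows from Lemma 3.

For the other term, take $h=0$, $\ell=1$, $k=r=\lfloor s_0/2\rfloor$, $d=d_0=\min\{s_1-1,k\}$ and $\xi=k^{-1/2}1_{\mathcal A}$. Every law in the two priors then belongs to $\mathcal P(s_0,s_1)$. With $x=k\log p/d^2$, choose
$$
n\eta^2=c_1\log p,\qquad n\epsilon^2=c_1\log(1+x).
$$
Both $\epsilon^2d^2$ and $r\eta^2$ are at most $c_1k\lambda_n^2$, so (13) holds for small $c_1$.

We have $n\epsilon^2\le2c_1\log p$, and $e^{4n\epsilon^2}-1\le4c_1x$ when $4c_1\le1$. Lemma 4(ii) gives $\mathrm{TV}(\mathsf P_+,\mathsf P_-)\le2p^{-\gamma/2+Cc_1}$, which tends to zero for small $c_1$. Since $rd\to\infty$, Lemma 4(i) and (F4) give
$$
\mathcal R^*(\xi)\ge\frac cn\sqrt{k\log p\ \Psi(d^2,k)},\qquad \Psi(u,v)=u\log\Big(1+\frac{v\log p}u\Big).
$$

The function $\Psi$ is increasing in each argument and homogeneous of degree one. If $d=s_1-1$, then $\Psi(d^2,k)\ge\Psi(s_1^2,s_0)/4$. If $d=k$, then $x\le2$, and $\Psi(d^2,k)\ge c\,s_0\log p\ge c\,\Psi(s_1^2,s_0)$. This proves the lower bound.

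The comparisons follow from $\Psi(s_1^2,s_0)\ge\frac12\min\{s_1^2,s_0\log p\}$, and from $\Psi(s_1^2,s_0)\ge\gamma s_1^2\log p$ when $s_1^2\le s_0p^{-\gamma}$. ∎

### 5.4 Proof of Theorem 3(ii)

When $k>s_0/2$, the vector $g$ may have too many nonzero entries. We will cancel most of them by a perturbation that reveals almost nothing about $\sigma$.

**Lemma 5.** *Let $\omega\in(0,1)$, $\varrho>0$ and $N_1\ge2$. Let $\mathsf m$ be the arcsine law on $[-\varrho,\varrho]$, and put $\nu_0=(1-\omega)\delta_0+\omega\mathsf m$. If $|y|\le\omega\varrho/(4N_1^2)$, there is a law $\nu_y$ on $[-\varrho,\varrho]$ that has mass $1-\omega$ at $-y$ and the same first $N_1$ moments as $\nu_0$.*

**Proof.** Let $T_j$ be the Chebyshev polynomials. Put $\nu_y=(1-\omega)\delta_{-y}+\omega f\,\mathsf m$, where
$$
f(x)=1-\frac{2(1-\omega)}\omega\sum_{j=1}^{N_1}\{T_j(-y/\varrho)-T_j(0)\}\,T_j(x/\varrho).
$$
The bound $|T_j(u)-T_j(0)|\le j|\arcsin u|\le2j|u|$ shows that $f\ge0$. Under $\mathsf m$, the functions $T_j(x/\varrho)$, $j\ge1$, are orthogonal, with mean zero and second moment $1/2$. Hence $\nu_y$ is a probability measure. For $1\le j\le N_1$, the integral of $T_j(x/\varrho)$ equals $(1-\omega)T_j(0)$ under both $\nu_y$ and $\nu_0$. ∎

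**(a) Reduction.** It suffices to prove that
$$
\mathcal R^*(\xi)\ge\frac{c\,|\xi|_{(k)}\,\kappa_k}{n\log^3p}\qquad\text{whenever }k\le s_0^2\text{ and }\kappa_k\le s_0\sqrt n. \tag{17}
$$
Indeed, the bound $\mathcal R^*(\xi)\ge c|\xi|_{(k)}R_k/\log^4p$ then holds for every $k$.

- If $k>s_0^2$, use Lemma 3 and $R_k\le s_0\lambda_n$.
- If $k$ is as in (17), combine (17) with Lemma 3.
- If $k\le s_0^2$ and $\kappa_k>s_0\sqrt n$, note that $\kappa_1\le s_0$ and $\kappa_{j+1}\le2\kappa_j$. Hence some $k'<k$ satisfies $s_0\sqrt n/2\le\kappa_{k'}\le s_0\sqrt n$. Apply (17) at $k'$, and use $R_k\le s_0\lambda_n$.

Lemma 3 implies (17) when $\kappa_k\le\sqrt n$. We therefore assume $\kappa_k>\sqrt n$.

**(b) Choice of parameters.** Put
$$
s=\lfloor s_1/3\rfloor,\qquad r=\min\{\lfloor s_0/2\rfloor,\ ks\},\qquad D=\min\{ks/r,\ s\sqrt{k/r},\ \sqrt k\}.
$$
If $r=ks$, then $D=1$. Otherwise $r\ge s_0/3$. In both cases,
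$$
c\,\kappa_k\le rD\le\kappa_k,\qquad 1\le D\le3\sqrt n.
$$
Now choose
$$
d=\lfloor\min\{D,s\}\rfloor,\qquad h=\lceil2/\gamma\rceil,\qquad \ell=\lfloor(D/d)^{2/h}\rfloor,
$$
$$
d_0=\max\{1,\ rmd/k\},\qquad \epsilon=\eta=\frac{c_1}{\sqrt n\log p}.
$$
Then $2^{-h}D^2\le md^2\le D^2\le\min\{k,9n\}$.

The ratio $rmd/k$ lies between $2^{-h}\chi$ and $2\chi$, where $\chi=\max\{rD/k,\ rD^2/(ks)\}$. The definition of $D$ gives $\chi\le s$. It also gives $\chi\ge1/3$: we have $\chi=s$ if $D$ equals one of its first two entries, and $\chi\ge r/\sqrt k\ge1/3$ otherwise. Consequently,
$$
d_0\le2s,\qquad d_0\le Crmd/k,\qquad dd_0\le Cr\le Cn.
$$
These bounds verify (13) for small $c_1$.

A column of the precision matrix has at most $\max\{1+d_0,\ 2+d,\ 2+\ell\}$ nonzero entries. This is at most $s_1$ for large $n$, because $\ell\le(9n)^{\gamma/2}$. Also $q\le Cn$, so $N\ge cs_0^2p^\gamma$. Lemma 4(ii) now gives $\mathrm{TV}(\mathsf P_+,\mathsf P_-)\le Cp^{-\gamma/2}$.

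Since $rmd\ge c\,\kappa_k\to\infty$, Lemma 4(i) shows that, with prior probability tending to one,
$$
\sigma\,\xi^\top\bar\beta\ge t_*:=\frac{c\,|\xi|_{(k)}\,\kappa_k}{n\log^2p}. \tag{18}
$$
If $k\le s_0/2$, then $\|\bar\beta\|_0\le k+r\le s_0$, and (F4) proves (17).

**(c) Making the coefficient vector sparse.** Suppose that $k>s_0/2$. Put
$$
\omega=\frac{s_0}{100k},\qquad \varrho=\frac1{4\sqrt n},\qquad N_1=\lceil\log p\rceil.
$$
By (14) and part (b),
$$
k\|g\|_\infty\le C\eta\epsilon\,rD\le\frac{Cc_1^2s_0}{\sqrt n\log^2p}.
$$
For small $c_1$, Lemma 5 therefore applies with $y=\sigma g_i$ for every $i\in\mathcal A$. Given $B$, draw independent $b_i\sim\nu_{\sigma g_i}$, and replace the coefficients on $\mathcal A$ by $\sigma g+b$. Each new coefficient is nonzero with probability at most $\omega$. By Markov's inequality, the full coefficient vector is $s_0$-sparse with probability at least $0.98$.

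We next show that the two modified mixtures remain close. If the $b_i$ were drawn from $\nu_0$ instead, the modification $Y\mapsto Y+X_{\mathcal A}^\top b$ would be the same randomization of the data for both signs. It could not increase total variation. So it suffices to bound the effect of changing the law of one $b_i$ at a time from $\nu_{\sigma g_i}$ to $\nu_0$.

Condition on the design and on all other parameters. The $i$th design column has squared norm at most $8n$, except with probability $e^{-n/8}$. The noise variance is at least $1/2$. Projecting the responses onto this column and standardizing, we are left with two mixtures of $\mathcal N(\theta,1)$. Their mixing laws are supported on $[-1,1]$ and share their first $N_1$ moments.

The likelihood ratio of $\mathcal N(\theta,1)$ to $\mathcal N(0,1)$ is $\sum_j\theta^j\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with second moments $j!$. By Cauchy–Schwarz, the distance between the two mixtures is at most $(\sum_{j>N_1}1/j!)^{1/2}\le(N_1!)^{-1/2}$. The total cost over all coordinates and both signs is at most
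$$
2k\big\{(N_1!)^{-1/2}+e^{-n/8}\big\},
$$
which tends to zero because $k\le\min\{p,n^2\}$.

**(d) Separation.** The perturbation adds $\xi_{\mathcal A}^\top b$ to the target. Given $B$, this term has mean zero and variance at most $\varrho^2\|\xi_{\mathcal A}\|_2^2$.

Suppose first that $20\varrho\|\xi_{\mathcal A}\|_2\le t_*$. By Chebyshev's inequality, the added term is at most $t_*/2$ in absolute value with probability at least $0.99$. Then (18), part (c) and (F4) give $\mathcal R^*(\xi)\ge t_*/2$.

Suppose instead that $20\varrho\|\xi_{\mathcal A}\|_2>t_*$. Since $k\le s_0^2$, Lemma 3 gives
$$
\frac{t_*^2}{25}\le\frac1n\sum_{j\le k}|\xi|_{(j)}^2\le C\,\mathcal R^*(\xi)^2\sum_{j\le k}\frac1j\le C\,\mathcal R^*(\xi)^2\log p.
$$
In both cases (17) holds. ∎

### 5.5 Proof of Theorem 5

Write $X=(1,Z^\top)^\top$ and $\beta=(\beta_1,b^\top)^\top$, and put $t(z)=\beta_1+b^\top z$. Let $\varphi$ be the standard normal density on $\mathbb R^{p-1}$. Give $(Y,Z)$ the density
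$$
\frac{1+e^{(2y-1)t(z)}}{C_\beta}\,\varphi(z),\qquad y\in\{0,1\},\qquad C_\beta=2+2e^{\|b\|_2^2/2}\cosh\beta_1.
$$
The conditional odds of $Y=1$ are $e^{t(z)}$, so the logistic model is correct. The marginal density of $Z$ is $(2+e^{t(z)}+e^{-t(z)})\varphi(z)/C_\beta$, while $\phi_2=(2+e^{t(z)}+e^{-t(z)})^{-1}$. Hence $H=I/C_\beta$. The vector $Z$ is a mixture of $\mathcal N(0,I)$ and $\mathcal N(\pm b,I)$, so Assumption 2 holds for $(\beta_1,b)$ near $(1,0)$.

Take $(\beta_1,b)=(1,0)$ as the first hypothesis, and assume without loss of generality that $\xi_1>0$. Under the second hypothesis, let $b$ have a uniformly random support $S$ of size $s_0-1$. Its nonzero entries have magnitude $c_1\lambda_n$, with fixed signs chosen so that their contributions to $\xi^\top\beta$ are nonpositive. Put $x=\|b\|_2^2=c_1^2(s_0-1)\lambda_n^2\le c_1^2$.

The marginal log odds of $Y=1$ are
$$
\log(1+e^{\beta_1+x/2})-\log(1+e^{-\beta_1+x/2}).
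$$
At $(\beta_1,x)=(1,0)$, the partial derivatives of this expression are $1$ and $\frac12\tanh\frac12>0$. For small $c_1$, the implicit function theorem gives a value $\beta_1\in[1-Cx,\ 1-cx]$ at which $Y$ has the same law as under the first hypothesis. With this choice, the two targets differ by at least $c\,\xi_1x$.

Given $Y$, the law of $Z$ is $(1-\omega_Y)\mathcal N(0,I)+\omega_Y\mathcal N((2Y-1)b,I)$, where $\omega_Y\in(0,1)$ does not depend on $S$. For two independent draws $b,b'$, the product of the one-observation likelihood ratios has expectation
$$
1+\mathbb E(\omega_Y^2)\,(e^{b^\top b'}-1)\le e^{b^\top b'}
$$
under the first hypothesis. Here we used $b^\top b'=c_1^2\lambda_n^2|S\cap S'|\ge0$. By (F5),
$$
1+\chi^2\le\exp\{s_0^2\,p^{c_1^2}/(p-1)\}\to1
$$
when $c_1^2<\gamma$. The result follows from (F4). ∎

## Appendix: Basic facts

**(F1)** We have $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$, and centering at most doubles the $\psi_1$-norm. If $m\ge\log\bar p$, an average of $m$ i.i.d. variables with $\psi_1$-norm at most $\sigma$ is within $C\sigma\sqrt{\log\bar p/m}$ of its mean, with probability at least $1-\bar p^{-6}$. See Vershynin (2018), Lemma 2.7.7 and Theorem 2.8.1.

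**(F2)** Under Assumption 1(i), let $\hat\Sigma$ be the second-moment matrix of $m\ge n/28$ observations. With probability at least $1-2e^{-cn}$,
$$
\|v\|_2^2\le C\big(v^\top\hat\Sigma v+\lambda_n^2\|v\|_1^2\big)\quad\text{for all }v.
$$
This follows from the matrix deviation inequality of Liaw et al. (2017), which states the following. If $\mathsf X$ has $m$ independent isotropic rows with sub-gaussian norm at most $K'$, and $\mathcal T$ has Gaussian width $w$ and radius $R$, then
$$
\sup_{x\in\mathcal T}\big|\|\mathsf Xx\|_2-\sqrt m\|x\|_2\big|\le CK'^2(w+uR)
$$
with probability at least $1-2e^{-u^2}$. Apply it to the rows $\Sigma^{-1/2}X_i$, with $u=c_1\sqrt n$ and $\mathcal T=\Sigma^{1/2}\{v:\|v\|_2\le1,\ \lambda_n\|v\|_1\le c_1\}$. Here $w\le Cc_1\sqrt n$. For small $c_1$, every unit vector $v$ then satisfies either $v^\top\hat\Sigma v\ge1/(4K)$ or $\lambda_n\|v\|_1>c_1$.

**(F3)** Let $f_E$ be the likelihood ratio of $\mathcal N(0,I+E)$ to $\mathcal N(0,I)$. If $\|E\|_2,\|E'\|_2\le1/2$, Gaussian integration and the power series of $\log\det$ give
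$$
\mathbb E_{\mathcal N(0,I)}[f_Ef_{E'}]=\det(I-EE')^{-1/2}\le\exp\big\{\tfrac12\mathrm{tr}(EE')+\tfrac12\|EE'\|_{\mathrm F}^2\big\}.
$$

**(F4)** For $\sigma=\pm1$, suppose that a prior puts mass at least $0.9$ on laws in the class with $\sigma(\xi^\top\bar\beta-t_0)\ge t$. If the two mixture laws of the data are within total variation distance $0.2$, then the minimax error is at least $t$. Otherwise, comparing an estimator with $t_0$ would give a test whose two error probabilities sum to at most $0.7$, although this sum must be at least $0.8$. We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

**(F5)** Under a product Bernoulli law, two decreasing functions have nonnegative covariance, and an increasing and a decreasing function have nonpositive covariance (Harris, 1960). If $S,S'$ are independent uniform subsets of size $j$ of a set of size $k$, then $\mathbb E\,e^{t|S\cap S'|}\le\exp\{(j^2/k)(e^t-1)\}$ for $t\ge0$. This follows by comparison with sampling with replacement (Hoeffding, 1963, Theorem 4).

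## References

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 28, 713–743.

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bühlmann, P. and van de Geer, S. (2015). High-dimensional inference in misspecified linear models. *Electronic Journal of Statistics*, 9, 1449–1473.

Cai, T., Cai, T. T. and Guo, Z. (2021). Optimal statistical inference for individualized treatment effects in high-dimensional models. *Journal of the Royal Statistical Society, Series B*, 83, 669–719.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45, 615–646.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Annals of Statistics*, 44, 455–488.

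Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

Candès, E. J. and Plan, Y. (2011). A probabilistic and RIPless theory of compressed sensing. *IEEE Transactions on Information Theory*, 57, 7235–7254.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, C1–C68.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 57, 1548–1566.

Guo, Z., Rakshit, P., Herman, D. S. and Chen, J. (2021). Inference for the case probability in high-dimensional logistic regression. *Journal of Machine Learning Research*, 22, 1–54.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

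Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *Proceedings of the 35th International Conference on Machine Learning*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15, 2869–2909.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Annals of Statistics*, 46, 2593–2622.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Liang, L. and Tan, Z. (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

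Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169, 277–299.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42, 1166–1202.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *Journal of Machine Learning Research*, 11, 2261–2286.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76, 217–242.
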